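# Which Block Structures Make a Non-Square Matrix D-Stable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A plant with steady-state gain $A\in\mathbb R^{m\times n}$ is squared down by a block diagonal matrix $K$ that assigns $p_j$ inputs, with gains of either sign, to loop $j$. We prove that $AK$ can be made D-stable for almost every $A$ if and only if $\sum_{j\in S}p_j\ge |S|(|S|+1)/2$ for every set $S$ of loops. Choosing the assignment after seeing the plant does not remove the quadratic cost. For large $m$ and every $n\ge m$, there is an open set of plants on which every D-stabilizing $K$ uses more than $m^2/200$ inputs. For a standard Gaussian plant, the number of available inputs needed is of order $m^2/\log m$ with high probability. These results concern the detuning of whole loops. If each input may be detuned separately, then for large $m$ no number of inputs suffices for almost every plant, and the Gaussian threshold is $n=e^{\Theta(m)}$.

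## 1 INTRODUCTION

D-stability describes systems that stay stable when the speeds of their components change independently. It arises in economics, ecology and control, together with the stronger Volterra-Lyapunov property and the weaker conditions on principal minors [1, 2].

In decentralized integral control, these properties are required of the steady-state gain so that loops can be tuned and disconnected independently [3]. Casasanta and Simpson-Porco [4] give a recent Lyapunov analysis for a given block diagonal gain $K$. The designer must first find such a gain. For a generic plant with two inputs and two outputs, Bristol's relative gain rule [5] does so. Larger square plants may have no suitable pairing, and additional inputs are a natural remedy.

Su [6] and Tong and Su [7, 8] extended D-stability to this non-square setting; see also [9]. The main theorem of [7] says that a non-square matrix is D-stable when all its squared matrices, formed from one input per loop, are Volterra-Lyapunov stable. Both [7] and [8] close by asking how the structure of $K$ should be selected. Their sufficient conditions apply to a given plant and grouping, and do not say when a suitable structure exists.

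This paper answers that existence question for generic, worst-case and Gaussian plants. Gains may have either sign, and the first three results concern D-stability of $AK$, that is, detuning of whole loops.

- **Prescribed structure (Theorem 1).** Block sizes $p_1,\dots,p_m$ work for almost every plant exactly when they satisfy the inequalities in the abstract. For equal blocks this means $p\ge(m+1)/2$, about half of what decoupling needs. If one inequality fails, there is an open set of plants on which even D-semistability is impossible.
- **Free structure (Theorem 2).** For large $m$, however many inputs are available, an open set of plants requires more than $m^2/200$ of them under every grouping. For Volterra-Lyapunov stability we determine the worst-case number to within $m-1$.
- **Gaussian plants (Theorem 3).** With high probability as $m\to\infty$, the threshold for a suitable structure is $n\asymp m^2/\log m$. Above it, the least number of inputs that must be used is of order $m+m^2/\log n$.
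- **Separate detuning of inputs (Corollary 1).** Under the definition of [7], for large $m$ no $n$ suffices for almost every plant, and the Gaussian threshold is $\log n\asymp m$.

Two classical facts provide a baseline. Ordinary stability of $AK$ generically needs only $m$ inputs, by the Fisher–Fuller theorem [10]. Triangular decoupling gives D-stability with block sizes $1,2,\dots,m$. We know of no earlier superlinear lower bound for D-stability. The inequalities of Theorem 1 are Landau's tournament inequalities [11] for the numbers $p_j-1$, and our use of Hall's theorem follows a standard proof of Landau's theorem [12].

## 2 STRUCTURE SELECTION FOR NON-SQUARE SYSTEMS AND MATRICES

Write $[m]=\{1,\dots,m\}$ and $p(S)=\sum_{j\in S}p_j$. Vector norms $|\cdot|$ are Euclidean, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A plant is a real $m\times n$ matrix with $n\ge m$.

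**Definition 1.** A *mixing matrix* is a matrix $K\in\mathbb R^{n\times m}$ with no zero column and at most one nonzero entry in each row. It *uses* input $k$ if row $k$ is nonzero. It has *type* $p=(p_1,\dots,p_m)$ if it is block diagonal with blocks of sizes $p_j\times1$.

Every mixing matrix is block diagonal after the inputs are reordered. The convention of nonnegative gains in [7] is recovered by reversing the sign of some inputs.

**Definition 2.** A real square matrix $M$ is

1. *Volterra-Lyapunov stable* if $MD+DM^T\succ0$ for some positive diagonal $D$;
2. *D-stable* (*D-semistable*) if, for every positive diagonal $D$, all eigenvalues of $MD$ have positive (nonnegative) real part;
3. a *$P_0$-matrix* if all its principal minors are nonnegative.

**Lemma 1.**

(a) Volterra-Lyapunov stability passes to principal submatrices and implies D-stability. D-semistability passes to principal submatrices and implies the $P_0$ property.

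(b) Fix a type, or a bound on the number of inputs used. The plants $A$ that admit such a mixing matrix with $AK$ D-semistable form a closed set. The same holds for the $P_0$ property.

*Proof.* The first statement of (a) is standard [1]. For the second, let some entries of $D$ tend to zero, and note that a real matrix with spectrum in the closed right half-plane has nonnegative determinant. Both properties in (b) are closed and invariant under positive column scaling. We may therefore give $K$ unit columns and use compactness. ∎

The *digraph* of $M$ has an arc $j\to i$ whenever $M_{ij}\ne0$.

**Lemma 2.** Let $M$ be D-semistable with zero diagonal. Then every vertex that lies on a directed cycle lies on a directed cycle of length two.

*Proof.* Let $D=\operatorname{diag}(d_i)$ be positive. Since $MD$ has trace zero, its eigenvalues $\lambda_t$ are purely imaginary. Hence

$$\sum_t|\lambda_t|^2=-\operatorname{tr}(MD)^2=-\sum_{i,j}d_id_jM_{ij}M_{ji}.$$

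If $v$ lies on no 2-cycle, this sum does not depend on $d_v$. The eigenvalues then stay bounded as $d_v\to\infty$.

Suppose $v$ lies on a cycle, and let $v=v_0\to v_1\to\dots\to v_{\ell-1}\to v$ be a shortest one. There is no arc $v_a\to v_b$ with $b>a+1$, so this is the only cycle through exactly these vertices. The monomial $d_{v_0}\cdots d_{v_{\ell-1}}$ therefore has a nonzero coefficient in $\operatorname{tr}(MD)^\ell$. For suitable positive values of the other $d_i$, this trace is a nonconstant polynomial in $d_v$. It is unbounded, a contradiction. ∎

We use Rado's theorem [13] in the following form. Given sets of vectors $V_1,\dots,V_m$, one can choose $p_j$ vectors from each $V_j$, all together linearly independent, if and only if $\dim\operatorname{span}\bigcup_{j\in R}V_j\ge p(R)$ for every $R\subseteq[m]$.

**Lemma 3.** Suppose $p([m])<\binom{m+1}2$ and $p(S)\ge\binom{|S|+1}2$ for every proper subset $S$. Then there are sets $N_j\subseteq[m]\setminus\{j\}$ with $|N_j|=p_j$ such that

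$$\mathcal F=\bigl\{\{i,j\}: i\in N_j\text{ and }j\in N_i\bigr\}$$

is the edge set of a forest.

*Proof.* Let $\Phi(M)=(M+M^T,\mathbf 1^TM)$ and $V_j=\{\Phi(e_ie_j^T):i\ne j\}$. Let $|R|=r\ge1$. The matrices with zero diagonal and zero columns outside $R$ form a space of dimension $r(m-1)$. On this space, the kernel of $\Phi$ consists of the skew-symmetric matrices supported on $R\times R$ with zero column sums. It has dimension $\binom{r-1}2$. Thus

$$\dim\operatorname{span}\bigcup_{j\in R}V_j=r(m-1)-\binom{r-1}2=\binom{m+1}2-1-\binom{m-r+1}2\ge p(R).$$

Rado's theorem gives sets $N_j$ for which the vectors $\Phi(e_ie_j^T)$, $i\in N_j$, are independent. If $\mathcal F$ contained a cycle, the skew-symmetric matrix with entries $\pm1$ around that cycle would give a linear dependence among them. ∎

### 2.1 Illustrative Example

Take $m=3$, $p=(1,2,2)$ and $\varepsilon=1/2$, and let

$$A=\left[\begin{array}{c|cc|cc}\varepsilon&1&0&1&0\\1&\varepsilon&\varepsilon&0&1\\0&0&1&0&\varepsilon\end{array}\right],\qquad
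AK=\begin{bmatrix}\varepsilon\kappa&x&y\\ \kappa&\varepsilon(x+w)&z\\0&w&\varepsilon z\end{bmatrix}.$$

The blocks of $K$ are $\kappa$, $(x,w)^T$ and $(y,z)^T$, and each is nonzero.

Suppose $AK$ is D-semistable. Its diagonal gives $\kappa>0$, $x+w\ge0$ and $z\ge0$. The minor on $\{1,2\}$ gives $x\le(x+w)/4$. Hence $w>0$ and $w>(x+w)/4$. The minor on $\{2,3\}$ then forces $z=0$, so $y\ne0$.

In the characteristic polynomial $\lambda^3-c_1\lambda^2+c_2\lambda-c_3$ of $AKD$, the coefficients $c_1,c_2$ do not depend on $d_3$, while $c_3=d_1d_2d_3\kappa yw$. The necessary condition $0\le c_3\le c_1c_2$ fails for large $d_3$.

By Lemma 1(b), all nearby plants fail too. The next theorem shows that the types $(2,2,2)$ and $(1,2,3)$ work for almost every plant.

### 2.2 Prescribed Block Sizes

**Theorem 1.** Let $p_1,\dots,p_m$ be positive integers with sum $n$. The following are equivalent.

(i) $p(S)\ge|S|(|S|+1)/2$ for every $S\subseteq[m]$.

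(ii) For every $A$ outside a proper algebraic subset of $\mathbb R^{m\times n}$, some $K$ of type $p$ satisfies $AK+(AK)^T=I$.

(iii) For almost every $A$, some $K$ of type $p$ makes $AK$ D-stable.

(iv) For a dense set of $A$, some $K$ of type $p$ makes $AK$ D-semistable.

*Proof.* The implications (ii)⇒(iii)⇒(iv) are immediate.

**(i)⇒(ii).** Consider the pairs $\{i,j\}$ with $i\le j$. A family of such pairs with union $S$ has at most $\binom{|S|+1}2\le p(S)$ members. By Hall's theorem, the pairs can be matched to distinct inputs so that $\{i,j\}$ receives an input of loop $i$ or loop $j$.

If it receives an input of loop $j$, set that column of $A$ equal to $e_i$, and symmetrically in the other case. For this $A$, the linear map from the $n$ gains to $AK+(AK)^T$ is onto the symmetric matrices. Some maximal minor of this map is therefore a nonzero polynomial in $A$. Wherever it does not vanish, the equation in (ii) is solvable. A solution has no zero column, because $AK$ has diagonal entries $1/2$.

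**(iv)⇒(i).** Suppose (i) fails, and choose a minimal violating set $S$. The submatrix $(AK)_{SS}$ involves only the rows in $S$ and the inputs of the loops in $S$. By Lemma 1(a), we may assume $S=[m]$. By Lemma 1(b), it suffices to find one plant for which no $K$ works.

Take $N_j$ and $\mathcal F$ from Lemma 3. Define $A_\varepsilon$ by giving loop $j$ one input for each $i\in N_j$, with column

$$e_i+\varepsilon e_j\quad\text{if }\{i,j\}\in\mathcal F,\qquad e_i\quad\text{otherwise.}$$

If this input has gain $\kappa_{ij}$, then

$$(A_\varepsilon K)_{ij}=\kappa_{ij}\quad(i\in N_j),\qquad (A_\varepsilon K)_{jj}=\varepsilon\sum_{i:\{i,j\}\in\mathcal F}\kappa_{ij}.$$

All other entries are zero.

Suppose that $A_\varepsilon K_\varepsilon$ is D-semistable along a sequence $\varepsilon\downarrow0$. Normalize the columns of $K_\varepsilon$ and pass to a convergent subsequence. The limit $M$ of $A_\varepsilon K_\varepsilon$ is D-semistable, has zero diagonal and unit columns, and has $M_{ij}=0$ for $i\notin N_j$. The diagonal of $A_\varepsilon K_\varepsilon$ is nonnegative, so

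$$\sum_{i:\{i,j\}\in\mathcal F}M_{ij}\ge0\qquad\text{for every }j.\tag{1}$$

Let $T$ be a strong component of the digraph of $M$ with no outgoing arc. Every vertex has an arc to another vertex, so each $j\in T$ lies on a cycle. By Lemma 2, it lies on a 2-cycle, which must be an edge of $\mathcal F$. Thus the sum in (1) has a nonzero term, and hence a positive term.

Choose $\varphi(j)$ with $\{j,\varphi(j)\}\in\mathcal F$ and $M_{\varphi(j)j}>0$. Then $\varphi$ maps $T$ into $T$ and has a periodic orbit. As $\mathcal F$ is a forest, that orbit is a pair $\{i,j\}$. The corresponding principal minor is $-M_{ij}M_{ji}<0$, contradicting Lemma 1(a). So $A_\varepsilon$ is the required plant for all small $\varepsilon>0$. ∎

Thus, whenever a structure works for almost every plant, suitable gains can be found for almost every plant by solving a linear system.

### 2.3 Freely Selected Structures

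The plant above was built against one grouping. The next result must defeat all groupings at once.

**Lemma 4.** There is an $m_0\ge200$ with the following property. Let $m\ge m_0$, $r=\lfloor m/2\rfloor$ and $s=\lfloor m^2/200\rfloor$. Let $B\in\mathbb R^{r\times s}$ have algebraically independent entries over $\mathbb Q$, and let $U\in\mathbb R^{m\times r}$ have independent standard Gaussian entries. With probability at least $1/2$, no mixing matrix $K$ makes $UBK$ a $P_0$-matrix.

*Proof.* See Appendix A. ∎

**Theorem 2.** Let $n\ge m$.

(a) If $m\ge m_0$, there is a nonempty open set of plants $A\in\mathbb R^{m\times n}$ for which every mixing matrix with $AK$ a $P_0$-matrix uses more than $m^2/200$ inputs. In particular, this holds for every mixing matrix with $AK$ D-stable.

(b) For every $m$, there is a nonempty open set of plants for which every mixing matrix with $AK$ Volterra-Lyapunov stable uses at least $\binom m2+1$ inputs.

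When $n\ge\binom{m+1}2$, Theorem 1 shows that $\binom{m+1}2$ inputs suffice for almost every plant. So (a) has the right order, and (b) is sharp to within $m-1$.

*Proof of (a).* Take $b_1,b_2,\ldots\in\mathbb R^r$ with all entries algebraically independent. For each $s$-element set $I\subset\mathbb N$, let $B_I$ have columns $b_i$, $i\in I$. Let $\mathcal U_I$ be the set of $U$ for which no mixing matrix makes $UB_IK$ a $P_0$-matrix. Each $\mathcal U_I$ has Gaussian measure at least $1/2$.

These sets are fibres of one semialgebraic set, so they form a family of finite VC dimension [14, Chapter 5]. By the Vapnik–Chervonenkis uniform law of large numbers, some finite set of matrices meets every $\mathcal U_I$. Colour $I$ by a member of this finite set that lies in $\mathcal U_I$.

Ramsey's theorem gives a matrix $U$ and an infinite set $H\subseteq\mathbb N$ such that $U\in\mathcal U_I$ for all $s$-element sets $I\subset H$. Any $n$ of the columns $Ub_i$, $i\in H$, form a plant on which no mixing matrix using at most $s$ inputs works. Lemma 1(b) extends this to a neighbourhood.

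*Proof of (b).* We construct a dual certificate of the kind introduced in [2]. Let $A_\varepsilon=U\Lambda B$, where $\Lambda=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{m-1})$ and the entries of $U\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{m\times n}$ are jointly algebraically independent.

Fix an assignment of at most $\binom m2$ inputs, with $p_j\ge1$ of them in loop $j$. Choose a minimal nonempty $S$ with $p(S)\le\binom\sigma2$, where $\sigma=|S|$. Minimality gives

$$p(R)\le\binom\sigma2-\binom{\sigma-|R|}2\qquad(R\subseteq S).\tag{2}$$

The rows of $A_\varepsilon$ in $S$ can be written as $U_1\Lambda_1B_\varepsilon$. Here $U_1=U_{S,[\sigma]}$, the matrix $\Lambda_1$ is the leading $\sigma\times\sigma$ block of $\Lambda$, and $B_\varepsilon$ tends to the first $\sigma$ rows of $B$ as $\varepsilon\to0$. Denote the columns of this limit by $b_k$, and the rows of $U_1^{-T}$ by $v_j^T$.

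Consider the linear forms $L\mapsto v_j^TLb$ on strictly lower triangular $\sigma\times\sigma$ matrices. As $j$ ranges over $R$ and $b$ over $\mathbb R^\sigma$, they span a space of dimension $\sum_{t=1}^{\sigma-1}\min(|R|,t)$. This equals the right side of (2). By Rado's theorem and genericity, the forms $v_j^TLb_k$, for $j\in S$ and $k$ assigned to loop $j$, are independent.

Put

$$Z=\Lambda_1^{-1}+L\Lambda_1^{-1}+\Lambda_1^{-1}L^T,\qquad X=U_1^{-T}ZU_1^{-1}.$$

Let $a_k$ be column $k$ of the plant, restricted to $S$. Impose $(Xa_k)_j=0$ whenever $k$ is assigned to $j\in S$. Since $Z\Lambda_1=I+L+\Lambda_1^{-1}L^T\Lambda_1$, these equations in $L$ converge to the system $v_j^T(I+L)b_k=0$, which has full row rank. They therefore have solutions that remain bounded as $\varepsilon\to0$. For these solutions $\Lambda_1^{1/2}Z\Lambda_1^{1/2}\to I$, so $X\succ0$ for small $\varepsilon$.

For a fixed small $\varepsilon$, full row rank also gives a solution with $X\succ0$ for every plant near $A_\varepsilon$. For any gains on this assignment, $M=(AK)_{SS}$ then satisfies $\operatorname{diag}(XM)=0$. Hence $\operatorname{tr}X(MD+DM^T)=0$ for all diagonal $D$, and $M$ is not Volterra-Lyapunov stable. There are finitely many assignments, so one $\varepsilon$ and one neighbourhood serve for all of them. ∎

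### 2.4 Gaussian Plants

The plants in Theorem 2 are ill-conditioned. Nearly quadratic redundancy is also needed for Gaussian plants.

**Lemma 5.** There is an absolute constant $\delta\in(0,1/2)$ such that, for large $m$, a standard Gaussian $m\times m$ matrix lies within Frobenius distance $\delta m/4$ of a $P_0$-matrix with probability at most $e^{-\delta^2m^2/32}$.

*Proof.* See Appendix B. ∎

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $A\in\mathbb R^{m\times n}$ have independent standard Gaussian entries. The following hold with probability tending to one as $m\to\infty$, uniformly in $n\ge m$.

(a) Every mixing matrix with $AK$ a $P_0$-matrix uses more than $cm^2/\log n$ inputs.

(b) If $n\ge Cm^2/\log m$, some mixing matrix with at most $\lceil Cm/\log n\rceil$ inputs per loop satisfies $AK+(AK)^T\succ0$.

In particular, with high probability no D-stabilizing mixing matrix exists when $m\le n\le cm^2/(2\log m)$.

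*Proof of (a).* Let $c=\delta^2/400$ and $s=\lfloor cm^2/\log n\rfloor$. There is nothing to prove if $s<m$. Otherwise $\log n\le m$, so with probability tending to one all entries of $A$ have modulus at most $m$.

There are at most $(nm)^s\le n^{2s}$ supports of size at most $s$. On each support, normalize the columns of $K$ and replace each by a point of an $m^{-3}$-net of its unit sphere. This gives at most $(3m^3)^s\le n^{4s}$ matrices $K'$ per support, and

$$\|A(K-K')\|_F\le m^{5/2}\cdot m^{1/2}\cdot m^{-3}=1.$$

The columns of a fixed $K'$ are orthonormal, so $AK'$ is standard Gaussian. By Lemma 5, the union bound is $n^{6s}e^{-\delta^2m^2/32}$, which tends to zero.

*Proof of (b).* Let $q=\min\{1/(2m),n^{-1/2}\}$. Define $\theta$ by $\Pr(|g|>\theta)=q$ for a standard Gaussian $g$. For large $m$ we have $\theta^2\ge\frac12\log n$.

Call input $k$ *eligible* for loop $j$ if $A_{jk}$ is the only entry of column $k$ with modulus above $\theta$. This has probability $q(1-q)^{m-1}\ge q/2$. Put $p=\lceil C_1m/\log n\rceil$ and $C=16C_1$, with $C_1\ge1$ chosen below. For large $m$, the expected number of inputs eligible for a loop is at least

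$$\min\{m,\ n/(4m)\}\ge4C_1m/\log m\ge2p.$$

By Chernoff's bound, every loop has $p$ eligible inputs with probability tending to one. Give the first $p$ of them gains $\operatorname{sign}(A_{jk})/\sqrt p$.

Condition on the positions and values of all entries of modulus above $\theta$. The other entries are independent Gaussians conditioned to lie in $[-\theta,\theta]$. Thus the off-diagonal entries of $AK$ are independent, centred and subgaussian with variance proxy one. The off-diagonal part has norm at most $C_2\sqrt m$ with probability tending to one, for an absolute constant $C_2$ [15, Theorem 4.4.5]. Each diagonal entry exceeds $\theta\sqrt p\ge\sqrt{C_1m/2}$. Any $C_1>2C_2^2$ completes the proof. ∎

The definition in [7] allows a separate detuning factor for each input. We read it as in [8], where loops with no active input are deleted. Thus $A$ is *D-stable under separate detuning* if some mixing matrix $K$ has the following property: for every nonnegative diagonal $E$, each principal submatrix of $AEK$ on active loops has its spectrum in the open right half-plane.

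**Corollary 1.** For $m\ge m_0$ and every $n\ge m$, a nonempty open set of plants is not D-stable under separate detuning, whatever grouping is used. As $m\to\infty$, a standard Gaussian plant has this property with probability tending to zero if $\log n\le cm$, and to one if $\log n\ge Cm$.

*Proof.* If the property holds, choose $E$ to retain one input per loop. Then $EK$ is a mixing matrix that uses $m$ inputs and makes $AEK$ a $P_0$-matrix. Theorems 2(a) and 3(a) give the negative statements.

If $\log n\ge Cm$, Theorem 3(b) gives a $K$ with one input per loop. Then $EK=KD$ for a nonnegative diagonal $D$, and Lemma 1(a) applies. ∎

## 3 CONCLUSION

A prescribed block structure D-stabilizes almost every plant exactly when each set of $t$ loops has at least $t(t+1)/2$ inputs. Free selection of the structure saves at most a constant factor in the worst case, and a logarithmic factor for Gaussian plants. Separate detuning of inputs raises the Gaussian requirement from nearly quadratic to exponential.

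The constant $1/200$ in Theorem 2(a) is not optimized, and we do not know whether it can be replaced by $1/2-o(1)$. The results also do not provide a test for one given plant, which is a separate question raised in [7, 8].

## A Proof of Lemma 4

Put $\ell=m-r$. With probability tending to one, all $r\times r$ minors of $U$ are nonzero and $\|U\|\le3\sqrt m$. Assume this, and suppose that $M=UF$ is a $P_0$-matrix, where $F=BK$.

We show that $U$ then satisfies one of a short list of unlikely conditions. Subscripts select rows of $U$ and $UG$, and columns of $F$ and $V$. Write $\operatorname{td}$ for the transcendence degree over $\mathbb Q$ of the entries of a matrix.

**Step 1: $F$ is nearly generic.** Choose one used input in each loop. Those $m$ columns of $B$ are rational functions of $F$, the $s$ gains and the other columns of $B$. Hence $rs\le\operatorname{td}F+s+r(s-m)$, so

$$\operatorname{td}F\ge rm-s.\tag{3}$$

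**Step 2: two matrices with matching signs of minors.** Let $S_0$ be a largest set with $\det M_{S_0S_0}\ne0$, allowing the empty set. Put $\rho=|S_0|\le r$.

All principal minors of the Schur complement of $M_{S_0S_0}$ vanish. Its digraph has no cycle, since a shortest cycle would give a nonzero principal minor. It is therefore strictly upper triangular after reordering.

Let $J_0$ be its first $\ell$ indices and $I_0$ its last $r-\rho$ indices, and put $T=S_0\cup J_0$. Its $I_0\times J_0$ block vanishes. Hence $M_{S_0\cup I_0,T}=U_{S_0\cup I_0}F_T$ has rank $\rho$. The first factor is invertible, so $F_T$ has rank $\rho$. By (3), $\rho>0$.

Write $F_T=GV$, where $G$ has $\rho$ columns and $V$ has $\rho$ rows. Among the $\rho$-element sets $S\subseteq T$ with $\det V_S\ne0$, choose one that maximizes $|\det(U_SG)|$. The maximum is positive, as $S_0$ is a candidate. Set

$$J=T\setminus S,\qquad X=U_JG(U_SG)^{-1},\qquad Y=V_S^{-1}V_J.$$

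For $I\subseteq J$ and $R\subseteq S$ of equal size, the principal minor of $M$ on $(S\setminus R)\cup I$ equals $\det M_{SS}\det X_{IR}\det Y_{RI}$. Consequently,

$$\det X_{IR}\det Y_{RI}\ge0,\qquad\text{and}\qquad |X_{ia}|\le1\ \text{ whenever }Y_{ai}\ne0.\tag{4}$$

The second statement follows from the maximality of $S$.

Since $F_J=F_SY$, we have $\operatorname{td}F\le r(m-\ell)+\operatorname{td}Y$. Together with (3), this gives

$$\operatorname{td}Y\ge r\ell-s,\qquad (r-\rho)\ell\le s.\tag{5}$$

**Step 3: many approximate linear equations for $X$.** Split $S$, in increasing order, into $\lfloor\rho/2\rfloor$ pairs and at most one leftover index. For the $t$-th pair and $i\in J$, let $x_{it},y_{it}\in\mathbb R^2$ be the corresponding entries of row $i$ of $X$ and column $i$ of $Y$.

Choose, greedily in order of index, a maximal set $J_t\subseteq J$ on which the $y_{it}$ have two nonzero coordinates and are pairwise nonparallel. Put $N=\sum_t|J_t|$. Once the vectors indexed by $J_t$ are given, each remaining $y_{it}$ adds at most one to the transcendence degree. Thus $\operatorname{td}Y\le r\ell/2+N+\ell$. By (5), for large $m$,

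$$d:=N-s\ge r\ell/2-\ell-2s\ge m^2/10.\tag{6}$$

Order $J_t$ by the argument of $y_{it}$ in $(0,2\pi)$. The $1\times1$ minors in (4) place $x_{it}$ in the closed quadrant containing $y_{it}$. The $2\times2$ minors show that, within a quadrant, the arguments of the nonzero $x_{it}$ are nondecreasing in this order. We can therefore assign nondecreasing arguments in $[0,2\pi]$ to all $x_{it}$, $i\in J_t$, including any zero vectors.

Round these arguments down to multiples of $2\pi/m$. There are at most $4^m$ possible rounded sequences for each $t$. Let $\nu_{it}$ be the unit normal to the rounded direction. Since $|x_{it}|\le\sqrt2$,

$$|\langle\nu_{it},x_{it}\rangle|\le9/m\qquad(i\in J_t).\tag{7}$$

**Step 4: counting the possible systems.** There are at most $m^s$ assignments of inputs and $3^m$ choices of $(S,J)$. Once they are fixed, $Y$ is a positive multiple of

$$\operatorname{adj}(F_S^TF_S)\,F_S^TF_J,$$

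which does not involve $U$. The ordered sets $J_t$ are determined by the signs of at most $m^3$ polynomials of degree at most $2m$ in the $s$ gains.

We use Warren's bound in the form that includes zero signs [16]: $h\ge s$ real polynomials of degree at most $b$ in $s$ variables have at most $(8ebh/s)^s$ sign patterns. Here this is at most $m^{4s}$.

Hence the data $(S,J,(J_t),(\nu_{it}))$ belong to a list that depends only on $B$ and has at most

$$m^{5s}\,3^m\,4^{m^2}\tag{8}$$

members. We keep only the members that satisfy (6) and $(r-\rho)\ell\le s$.

**Step 5: the probability of one system.** Fix a member of the list. We now treat $U$ as unconditioned Gaussian, and bound the probability that $\|U_S\|\le3\sqrt m$ and (7) holds for some $G$.

Condition on $U_S$, of full row rank and norm at most $3\sqrt m$. Let $U_S^+$ be its Moore–Penrose inverse, and let the columns of $Q$ be an orthonormal basis of $\ker U_S$. The matrix $G(U_SG)^{-1}$ is a right inverse of $U_S$. Therefore

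$$X=U_JU_S^++U_JQH\qquad\text{for some }H\in\mathbb R^{(r-\rho)\times\rho}.$$

The Gaussian matrices $U_JU_S^+$ and $U_JQ$ are independent. Condition also on the second. The rows of the first are independent and centred, with covariance $(U_SU_S^T)^{-1}\succeq I/(9m)$.

The $N$ linear forms in (7) are orthonormal. Their values on $U_JU_S^+$ thus form a Gaussian vector $\xi\in\mathbb R^N$ with covariance at least $I/(9m)$. As $H$ varies, their values on $U_JQH$ lie in a fixed subspace of dimension at most $(r-\rho)\rho\le s$. Since $N\le m^2$, condition (7) places $\xi$ within distance $9$ of this subspace.

Project onto a $d$-dimensional subspace orthogonal to it. Multiplying the maximal density by the volume of a ball of radius $9$ bounds the probability by

$$\Bigl(\frac{9m}{2\pi}\Bigr)^{d/2}\Bigl(\frac{162\pi e}{d}\Bigr)^{d/2}=\Bigl(\frac{729em}{d}\Bigr)^{d/2}\le\Bigl(\frac{7290e}{m}\Bigr)^{m^2/20}$$

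for large $m$. Since $5s\le m^2/40$, multiplication by (8) gives at most $m^{-m^2/40}e^{O(m^2)}$. This tends to zero uniformly in $B$. ∎

## B Proof of Lemma 5

Let $G$ be standard Gaussian. We show that, with probability at least $1/2$, no $M=G+\Delta$ with $\|\Delta\|_F\le\delta m/2$ is a $P_0$-matrix. Distance to a set is 1-Lipschitz, so Gaussian concentration about the median then proves the lemma.

**Step 1: a likely event.** Let $\mu(u,v)$ be the median of $0,u,v$, applied coordinatewise to vectors. This map is odd, positively homogeneous and 1-Lipschitz in each argument. For scalars, $v\mu(u,v)\ge\mu(u,v)^2$, and a nonzero $\mu(u,v)$ has the sign of $u$.

Let $I$ consist of the first $\lfloor\delta m\rfloor$ indices, let $J$ be its complement, and put $\gamma=1/20$. For small $\delta$, the following hold with probability tending to one:

$$\|G\|\le3\sqrt m,\qquad\|G_{II}\|\le3\sqrt{\delta m},\qquad|\mu(G_{JI}x,G_{IJ}^Ty)|\ge\gamma\sqrt m\ \text{ for all unit }x,y\in\mathbb R^I.\tag{9}$$

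The norm bounds are standard [15]. For fixed unit $x,y$, the two arguments of $\mu$ are independent standard Gaussian vectors. Both exceed one in a given coordinate with probability greater than $1/40$. Except with probability $e^{-c'm}$, where $c'>0$ is absolute, this happens in at least $m/100$ coordinates. Then $|\mu|\ge\sqrt m/10$.

A union bound over two $1/120$-nets costs a factor at most $241^{2\delta m}$. Passing from the nets to the spheres loses at most $\sqrt m/20$. This proves (9).

**Step 2: a Borsuk–Ulam argument.** Assume (9). At most $\delta m/4<|I|$ singular values of $\Delta$ exceed $\sqrt{\delta m}$. Hence $|\Delta x|\le\sqrt{\delta m}\,|x|$ on a subspace $W$ of codimension less than $|I|$.

Put $\tau=\gamma^2/200$. For $(x,y)\in W\times\mathbb R^I$, write $v=G_{IJ}^Ty$ and consider

$$x_J=-\frac\tau{\sqrt m}\,\mu\bigl((Mx)_J,v\bigr),\qquad (Mx)_I+x_I=\max\{|y|-|x_I|,0\}\,y.\tag{10}$$

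These are $m$ continuous odd equations on a space of dimension greater than $m$. By the Borsuk–Ulam theorem, they have a nonzero solution.

The first equation gives $|x_J|\le4\tau|x|$. Therefore $|x_J|\le8\tau|x_I|$ and $|x|\le2|x_I|$. For large $m$, it follows that

$$|(Mx)_J-G_{JI}x_I|\le(24\tau+2\sqrt\delta)\sqrt m\,|x_I|,$$

$$|(Mx)_I+x_I-G_{IJ}x_J|\le6\sqrt{\delta m}\,|x_I|.$$

Suppose $|y|>|x_I|$. For scalars, $v\mu(u,tv)$ is nondecreasing in $t\ge0$. Using this with $t=|x_I|/|y|$, homogeneity and (9) give

$$\langle v,\mu(G_{JI}x_I,v)\rangle\ge\gamma^2m\,|x_I||y|.$$

Combining these estimates with $|v|\le3\sqrt m\,|y|$ yields

$$\langle y,(Mx)_I+x_I\rangle\le\bigl[-\tau\gamma^2+3\tau(24\tau+2\sqrt\delta)+6\sqrt\delta\bigr]\sqrt m\,|x_I||y|.$$

The bracket is negative for a sufficiently small absolute $\delta$. But the second equation of (10) makes the left side positive, a contradiction.

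Thus $|y|\le|x_I|$, so $x\ne0$ and $(Mx)_I=-x_I$. Together with the first equation of (10), this gives $x_j(Mx)_j<0$ for every $j$ in the support $S$ of $x$. Hence $M_{SS}+D$ is singular for some positive diagonal $D$. For a $P_0$-matrix, expansion in principal minors gives $\det(M_{SS}+D)\ge\det D>0$. So $M$ is not a $P_0$-matrix. ∎
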